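# A Squared-Logarithm Law for Linear Distributed State Estimation over Fading Channels with Noisy Aggregate CSI

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately linear protocols can estimate the state of a stable plant over a multiple-input multiple-output (MIMO) fading network in which each receiver has only a noisy estimate of the sum of its incoming channels. The protocols may be interactive, time-varying, adapted to past channel estimates, and unlimited in memory and transmit power. Suppose that the process noise is nondegenerate and that the sensors measure the whole state jointly, but not all individually. Fix the signal-to-noise ratio (SNR), the receive array, and the number $T$ of slots per sample. We show that the smallest steady-state mean-square error (MSE) is $(1+o(1))\,\Gamma\pi^{-2}(h/T)\ln^2(1/h)$ as the sampling period $h$ tends to zero, where $\Gamma$ is the value of a design problem on the network. By comparison, when each sensor measures everything or nothing, the MSE of the recent estimator of Yu et al. with a fixed target rate stays above a fixed fraction of the state variance. The transient, however, cannot be accelerated exponentially. If some sensor does not see a mode $\lambda$, the initial value of that mode contributes at least a constant times $|\lambda|^{2k}/k$ to the MSE at time $k$, for every linear protocol and every finite SNR and array size. We determine the best constant for real $\lambda$.

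## 1. Introduction

A sensor that sees part of a plant's state must learn the rest from other sensors. In a wireless network this exchange is cheap if all neighbors transmit at once and share one pilot. The price is that a receiver obtains only aggregate channel state information (CSI), namely a noisy estimate of the sum of its incoming channels.

Yu et al. (2026) designed a linear estimator for this setting whose mean error decays at a prescribed rate $d$ at every finite SNR. They also analyzed the limit of its MSE, which they call the *error platform*. For plants with modes slower than $d$, they prove that the MSE approaches the platform at rate $d$ only in the limit of infinite SNR and array size. Their analysis concerns one estimator. It leaves open how low the platform can be made, and whether a better estimator could attain the rate with finite resources.

Converse results for linear schemes go back to Elias (1967), who studied networks of Gaussian channels, and Butman (1969). For one scalar sent over a link with noisy feedback, the Elias–Butman bound says that the received SNR is at most the sum of the forward and feedback SNRs. Chance and Love (2011) sharpened it for uncoded feedback, and Nam et al. (2026) showed that coded linear feedback attains it asymptotically. On graphs, Barooah and Hespanha (2009) studied the best linear estimator from given relative measurements, whose error is an effective resistance. These results concern static unknowns and additive noise. With aggregate CSI, the noise depends on what all the neighbors send, and extra power does not remove it.

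For a process sent over a one-way link, the best linear design divides the spectral shaping between transmitter and receiver (Costas, 1952; Berger and Tufts, 1967). The square-root factorization of a running sum and its $\pi^{-2}\ln^2$ cost are known from differentially private counting (Fichtenberger et al., 2023; Henzinger et al., 2023), with a matching singular-value bound (Li and Miklau, 2013). We borrow both ideas. Those works involve no interaction or relaying.

Nonlinear codes behave differently. They can track unstable processes (Sahai and Mitter, 2006), and Li et al. (2026) found the optimal high-SNR MSE exponent over all causal schemes for a noise-free plant with known channel gains. To our knowledge, neither the optimal platform nor the optimal transient of interactive linear protocols has been determined for a network with aggregate CSI.

We determine both asymptotically, in the channel model of Yu et al. The contributions are the following.

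- **Optimal platform.** For a stable plant with nondegenerate noise whose state is measured jointly, the best platform of a linear protocol is asymptotic to $\Gamma\pi^{-2}(h/T)\ln^2(1/h)$ as $h\to0$. This holds on every connected graph and for every fixed $T\ge1$. The protocols that approach it have zero mean error after finitely many samples.
- **Optimal transient.** A mode $\lambda$ that is invisible at some node leaves an MSE transient of order at least $|\lambda|^{2k}/k$. Hence, with finite SNR and array size, no linear protocol whose platform is independent of the initial law attains a rate $d\le|\lambda|$ for all initial laws. The constant is exact for real $\lambda$.
- **Topology, SNR, and the existing estimator.** When each node measures everything or nothing, we evaluate $\Gamma$ up to a factor depending only on the maximum degree, and exactly at high SNR. For such sensing and fixed $d$, the estimator of Yu et al. exceeds the optimal platform by a factor of order at least $1/(h\ln^2(1/h))$.

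### 1.1 Notation

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the spectral norm. Quadratic forms are identified with symmetric operators, ordered by $\preceq$. We set $\operatorname{tr}Q^{-1}=\infty$ for singular $Q$. For a function on the unit circle, $\|f\|_{L^2}^2=\frac1{2\pi}\int_{-\pi}^{\pi}\|f(e^{\mathrm i\omega})\|^2d\omega$. The symbol $\asymp$ means equality up to absolute constant factors.

## 2. System Model

### 2.1 Dynamic Plant Model

The state $x(k)\in\mathbb R^N$ and the measurement of node $i$ satisfy
$$x(k+1)=\hat Ax(k)+w(k),\qquad y_i(k)=C_ix(k).\tag{1}$$
The $w(k)$ are i.i.d. $\mathcal N(0,W)$, and $x(0)$ is independent of them with a finite second moment. Unless stated otherwise, $\hat A$ is Schur stable.

Yu et al. obtain (1) by sampling a plant with matrices $A_c,B_c,G_c$ at period $h$, under the held feedback $u=-K_cx$. With $\bar A=A_c-B_cK_c$ and $\Sigma=G_cG_c^\top$, this gives
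$$\hat A=I+h\bar A+O(h^2),\qquad W=h\Sigma+O(h^2).\tag{2}$$
After rescaling the state, (2) also describes a plant that is slow relative to a fixed sampling period. The small-$h$ result uses the following assumption.

**Assumption 1 (Joint Sensing of a Nondegenerate Plant).** The expansion (2) holds with $\bar A$ Hurwitz and $\Sigma\succ0$. Moreover, $\bigcap_i\ker C_i=\{0\}$, and $\ker C_i\ne\{0\}$ for some $i$.

### 2.2 Wireless Communication Model

The $M\ge2$ nodes form a connected undirected graph with Laplacian $L$, neighbor sets $\mathcal N_l$, degrees $d_l$, and maximum degree $d_{\max}$. Control cycle $k$ consists of the slots $t=kT,\dots,kT+T-1$. In slot $t$, node $j$ broadcasts $z_j^t\in\mathbb R^N$, and node $l$ obtains
$$r_l^t=\sqrt\rho\sum_{j\in\mathcal N_l}H_{lj}^tz_j^t+\eta_l^t,\qquad \hat H_l^t=\sum_{j\in\mathcal N_l}H_{lj}^t+\rho^{-1/2}N_l^t.\tag{3}$$
The entries of $H_{lj}^t,N_l^t\in\mathbb R^{N_r\times N}$ and $\eta_l^t\in\mathbb R^{N_r}$ are i.i.d. standard Gaussian and independent of the plant. This is the model of Yu et al. with an identity pilot matrix; Remark 2 treats other pilots. As in that paper, the data vectors have no power constraint.

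For a family $a=(a_j)$ of matrices of equal size, set
$$c_l=\frac1{d_l+1/\rho},\qquad D_l(a)=\sum_{j\in\mathcal N_l}\|a_j\|^2-c_l\Big\|\sum_{j\in\mathcal N_l}a_j\Big\|^2\ \ge\ \frac{c_l}{\rho}\sum_{j\in\mathcal N_l}\|a_j\|^2.\tag{4}$$
The inequality follows from Cauchy–Schwarz and $1-c_ld_l=c_l/\rho$.

### 2.3 Linear Protocols and State Estimation

Let $\mathscr H_t$ be generated by an independent random seed and by the channel estimates of all nodes before slot $t$. Write $\mathscr H=\mathscr H_\infty$.

**Definition 1 (Linear Protocol).** In a linear protocol, each transmission $z_i^t$ in cycle $k$ is an affine function of $y_i(0),\dots,y_i(k)$ and $r_i^0,\dots,r_i^{t-1}$, with $\mathscr H_t$-measurable coefficients. Each estimate $\hat x_i(k)$ has the same form with $t=kT$.

This class contains the estimator of Yu et al. Our lower bounds hold for the whole class. Our constructions use no seed, and each node uses only its own CSI.

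Let $e_i(k)=\hat x_i(k)-x(k)$ and $\mathcal M(k)=\sum_i\mathbb E\|e_i(k)\|^2$. Since $\mathcal M(k)$ need not converge, define
$$\underline{\mathcal M}=\liminf_{K\to\infty}\frac1K\sum_{k=1}^K\mathcal M(k),\qquad \overline{\mathcal M}=\limsup_{k\to\infty}\mathcal M(k).$$
Both equal the platform $\mathcal M_\star=\lim_k\mathcal M(k)$ when it exists. The rate requirement of Yu et al. is that $\mathcal M_\star$ be finite and
$$\limsup_{k\to\infty}|\mathcal M(k)-\mathcal M_\star|^{1/(2k)}<d.\tag{5}$$

We use the standard separation of a channel into its conditional mean and an independent error (Hassibi and Hochwald, 2003).

**Lemma 1 (Equivalent Channel).** The entries of $\hat H_l^t$ are i.i.d. $\mathcal N(0,1/c_l)$, and
$$\rho^{-1/2}r_l^t=c_l\hat H_l^t\sum_{j\in\mathcal N_l}z_j^t+\nu_l^t.\tag{6}$$
Given $\mathscr H$, the state trajectory, and the noises of earlier slots, the vectors $\nu_l^t$ are independent across nodes with law $\mathcal N\big(0,(D_l(z^t)+1/\rho)I\big)$.

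*Proof.* See Appendix A.

### 2.4 The Network Constant

The following definition applies to any sensing matrices $C_l$ with $q$ columns and any $q\times q$ matrix $\Sigma\succ0$. Let $\mathcal K=\prod_l\ker C_l$, assumed nonzero. A *design with $p$ rows* is a family $a=(a_j)$ of $p\times q$ matrices. It defines the following form on $\phi=(\phi_l)\in\mathcal K$:
$$Q_a(\phi)=N_r\sum_l\frac{c_l\big\|\sum_{j\in\mathcal N_l}a_j(\phi_j-\phi_l)\big\|^2}{D_l(a\Sigma^{1/2})}.\tag{7}$$
Terms with zero denominator are omitted; by (4) their numerators vanish too.

The form $Q_a$ measures what one slot reveals about the nodes' errors $\phi_j$ when node $j$ sends $a_j$ times its estimate. Let $\mathcal Q_p$ be the convex hull of these forms, and put
$$\Gamma_p(\Sigma)=\inf_{Q\in\mathcal Q_p}\operatorname{tr}Q^{-1},\qquad\Gamma(\Sigma)=\inf_p\Gamma_p(\Sigma).\tag{8}$$
This is an A-optimal design problem (Pukelsheim, 2006).

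For a nonempty proper node set $S$, write $\gamma_p(S)$ and $\gamma(S)$ for these constants in the scalar case $q=1$, $\Sigma=1$, with $C_l=1$ on $S$ and $C_l=0$ elsewhere.

**Proposition 1 (Basic Properties).** The constant $\Gamma_p$ is positive, nonincreasing in $p$, and equal to $\Gamma$ for $p\ge Mq$. It is finite exactly when $\bigcap_l\ker C_l=\{0\}$. It is nondecreasing and homogeneous of degree one in $\Sigma$. The set $\mathcal Q_p$ is bounded, and every $Q$ in its closure satisfies
$$\operatorname{tr}(\alpha I+nQ)^{-1}\ge\frac1{\alpha+n/\Gamma_p},\qquad\alpha>0,\ n\ge0.\tag{9}$$

*Proof.* See Appendix A.

## 3. Distributed Estimator Design

The estimator has two layers. A block fusion scheme delivers a few vectors to every node. Scalar filters decide which vectors to deliver.

### 3.1 Block Fusion

Let $R$ be a power of two. Suppose that node $l$ knows $C_l\theta_m$ for vectors $\theta_1,\dots,\theta_R\in\mathbb R^q$, and that $\bigcap_l\ker C_l=\{0\}$. Fix $\varepsilon>0$. Choose finitely many designs $a^\alpha$ with $NR$ rows, and positive weights $\pi_\alpha$ summing to one, such that
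$$Q=\sum_\alpha\pi_\alpha Q_{a^\alpha}\qquad\text{satisfies}\qquad\operatorname{tr}Q^{-1}\le(1+\varepsilon/2)\Gamma_{NR}.$$
Let $n_0$ be a large integer.

The basic operation is *repetition*. Every node $j$ sends the same vector $n_0z_j$ in $n'$ consecutive slots, where $n'N_r\ge N+2$. Node $l$ stacks its channel estimates into $H$ and its data into $r$, and computes $(c_ln_0\sqrt\rho)^{-1}(H^\top H)^{-1}H^\top r$. By Lemma 1 and the mean of the inverse Wishart distribution, the result is $\sum_{j\in\mathcal N_l}z_j$ plus a noise whose conditional mean is zero and whose conditional covariance is
$$\frac{D_l(z)+1/(\rho n_0^2)}{c_l\,(n'N_r-N-1)}\,I_N.\tag{10}$$
To *relay* a scalar, we pass it along a path by repetition, with one active sender at a time and $n'=\lceil n_0^{2/3}\rceil$.

**Phase 1: rough copies.** Relay all entries of all $C_l\theta_m$ to all nodes. Node $j$ applies a left inverse of the stacked sensing matrix. It then replaces the component orthogonal to $\ker C_j$ by its known value. The result is $\vartheta_{j,m}=\theta_m+\epsilon_{j,m}$ with $\epsilon_{j,m}\in\ker C_j$.

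**Phase 2: measuring disagreement.** Split $a_j^\alpha$ into $N\times q$ blocks $a_{j,u}^\alpha$, with $u$ taken modulo $R$. Let $\chi$ be an $R\times R$ Hadamard matrix. For each $\alpha$ and each $u,s\in\{1,\dots,R\}$, use repetition with $n'=\lfloor\pi_\alpha n_0/R^2\rfloor$ and
$$z_j=\sum_{m=1}^R\chi_{sm}\,a_{j,u+m}^\alpha\,\vartheta_{j,m}.\tag{11}$$
Node $l$ subtracts the value that $\sum_{j\in\mathcal N_l}z_j$ would have if every $\vartheta_{j,m}$ equaled its own $\vartheta_{l,m}$. For each $m$, it averages the results over $s$ with the signs $\chi_{sm}$. Collecting all $u$, it obtains
$$o_{l,m}^\alpha=\sum_{j\in\mathcal N_l}a_j^\alpha(\epsilon_{j,m}-\epsilon_{l,m})+\bar\nu_{l,m}^\alpha,\tag{12}$$
where $\bar\nu_{l,m}^\alpha$ is noise. Pairs $(\alpha,l)$ with $D_l(a^\alpha\Sigma^{1/2})=0$ are discarded.

**Phase 3: correction.** Stack (12) as $o_m=B\epsilon_m+\bar\nu_m$, with $\epsilon_m=(\epsilon_{j,m})_j\in\mathcal K$. Let $V$ be block diagonal with blocks $D_l(a^\alpha\Sigma^{1/2})(\pi_\alpha c_lN_r)^{-1}I$, so that $B^\top V^{-1}B=Q$. Relay every $o_m$ to every node. Node $i$ applies $B^\dagger=Q^{-1}B^\top V^{-1}$ to its copy and subtracts the $i$th component from $\vartheta_{i,m}$.

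Phase 3 is cheap because the $o_m$ are small and the relaying noise scales with the signal. Using a backward link to measure the receiver's error is familiar from noisy-feedback coding (see Nam et al., 2026).

**Lemma 2 (Accuracy of Block Fusion).** Take $n_0$ sufficiently large, and let $n$ be the total number of slots used. Let $\theta=\operatorname{col}(\theta_m)$ have a finite second moment and be independent of the channels in these slots. Node $i$ outputs $\theta_m+\xi_{i,m}$, where $\xi_{i,m}$ has a finite second moment and zero mean given $\theta$ and the past. If $\mathbb E\theta\theta^\top\preceq I_R\otimes\Sigma$, then for all $g\in\mathbb R^R$,
$$\sum_i\mathbb E\Big\|\sum_mg_m\xi_{i,m}\Big\|^2\le(1+\varepsilon)\frac{R\,\Gamma_{NR}}{n}\|g\|^2.\tag{13}$$

*Proof.* See Appendix B.

### 3.2 Square-Root Filtering

Sending the state itself produces noise proportional to the state variance. Sending increments produces little noise, but that noise accumulates at the receiver. A square-root filter balances the two effects. We also split the signal into $R$ nearly uncorrelated frequency bands, which lets $N$ antennas realize designs with $NR$ rows.

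Let $h<1$ and $\mu_m=1-h^{m/R}$ for $0\le m\le R$. With $\mathsf z$ denoting a delay of one block, define the real, causal, stable filters
$$f_m(\mathsf z)=\left[\frac{\mu_m-\mu_{m-1}}{(1-\mu_m\mathsf z)(1-\mu_{m-1}\mathsf z)}\right]^{1/2},\qquad m=1,\dots,R.\tag{14}$$
Since $f_m^2=\mu_m/(1-\mu_m\mathsf z)-\mu_{m-1}/(1-\mu_{m-1}\mathsf z)$ and $\mu_0=0$,
$$\mu_R^{-1}(1-\mu_R\mathsf z)\sum_mf_m^2=1.\tag{15}$$

**Algorithm 1.** Fix $\varepsilon>0$ and a power of two $R\ge M$. Take $n$ from Lemma 2 with $q=N$. Put $x_b=x(bn)$, with $x_b=0$ for $b<0$, and define
$$s_m=f_m(\mathsf z)(1-\mu_R\mathsf z)x,\qquad\varsigma^2=(1+\varepsilon)\frac{nh\ln(1/h)}{\pi R}.$$
Set $\hat x_i(k)=0$ for $k<n$. For $b=0,1,\dots$, proceed as follows.

1. Node $l$ computes $C_ls_m(b)$ by filtering its own measurements.
2. In cycles $bn,\dots,bn+n-1$, the network runs block fusion $T$ times on $\theta_m=s_m(b)/\varsigma$.
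3. Node $i$ averages its $T$ outputs and multiplies by $\varsigma$, obtaining $\hat s_{i,m}(b)$.
4. Node $i$ forms $\tilde x_i=\mu_R^{-1}\sum_mf_m(\mathsf z)\hat s_{i,m}$ and sets $\hat x_i(k)=\hat A^{k-bn}\tilde x_{i,b}$ for $(b+1)n\le k<(b+2)n$.

## 4. MSE Performance Analysis

### 4.1 A Lower Bound for All Linear Protocols

The converse rests on one observation. A suitable shift of the channel noises makes each node behave as if the state followed a different trajectory, provided that this trajectory is invisible to that node's sensor. A linear protocol must respond to the shift, so it must also respond to the noise. The resulting inequality is a network form of the Elias–Butman bound.

Fix a linear protocol and a horizon $K$. Suppose that
$$x(k)=x^0(k)+G_k\zeta,\qquad0\le k\le K,$$
where $\zeta$ has zero mean and identity covariance. Assume that $x^0$ has finite second moments, and that $x^0$, $\zeta$, the seed and the channels are independent. Neither term needs to obey (1).

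Given $\mathscr H$, equation (6) makes every signal an affine function of the trajectory and the noises $\nu$. Let $Z_j^t$ be the coefficient of $\zeta$ in $z_j^t$. For a node $i$ and deterministic matrices $P_k$, put $Y=\sum_{k\le K}P_k^\top e_i(k)$. Let $Y^0$ be the same quantity when all $G_k$ are zero.

**Lemma 3 (Noise-Shift Inequality).** We have $\mathbb E\|Y\|^2=\mathbb E\|Y^0\|^2+\Delta_Y$, where $\Delta_Y\in[0,\infty]$ does not depend on $x^0$. It scales quadratically with $(G_k)$ and does not increase when $Y$ is multiplied by a contraction.

If deterministic matrices $U_l$ satisfy $C_lG_kU_l=0$ for all $l$ and $k$, then
$$\Big(\sum_k\operatorname{tr}(P_k^\top G_kU_i)\Big)^2\le\Delta_Y\left(\|U_i\|^2+N_r\sum_{t<KT}\sum_l\mathbb E\,\frac{c_l\big\|\sum_{j\in\mathcal N_l}Z_j^t(U_j-U_l)\big\|^2}{D_l(Z^t)}\right).\tag{16}$$

*Proof.* See Appendix C.

Applying (16) to many low-frequency components at once bounds the platform at every sampling period.

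**Theorem 1 (Lower Bound on the Platform).** Suppose that $W\succ0$ and that some $C_i$ has a nonzero kernel. Let $\kappa=\|W^{-1/2}(I-\hat A)W^{1/2}\|_2$. For every $\delta>0$ and $\Omega\in(0,\pi]$, every linear protocol satisfies
$$\underline{\mathcal M}\ge\frac{J^2}{\pi^2T/\Gamma(W)+\pi\Omega\|W^{-1}\|_2},\qquad J=\frac1{1+\delta}\int_0^\Omega\frac{d\omega}{\max\{\omega,\kappa/\delta\}}.\tag{17}$$

*Proof.* See Appendix D.

### 4.2 The Optimal Platform

Algorithm 1 matches this bound as $h\to0$.

**Theorem 2 (Squared-Logarithm Law).** Suppose that Assumption 1 holds, and fix the graph, $\rho$, $N_r$ and $T$. As $h\to0$, the infima over linear protocols of $\underline{\mathcal M}$ and of $\overline{\mathcal M}$ both equal
$$(1+o(1))\,\frac{\Gamma(\Sigma)}{\pi^2}\,\frac hT\,\ln^2\frac1h.\tag{18}$$
For each $\varepsilon>0$ and all sufficiently small $h$, Algorithm 1 has $\overline{\mathcal M}$ at most $(1+\varepsilon)^3$ times the leading term of (18). Its mean error is zero for $k\ge n$. Its block length $n$ and a bound on its steady-state transmit power depend on $\varepsilon$ but not on $h$.

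*Proof.* See Appendix E.

Algorithm 1 therefore also meets the mean-error requirement of Yu et al. for every $d$, even with $T=1$. Unlike their estimator, it uses unbounded memory.

**Remark 1 (Necessity of Joint Sensing).** If $\Sigma\succ0$ but $\bigcap_i\ker C_i\ne\{0\}$, then $\Gamma=\infty$. Taking $\delta=1$ and $\Omega=\kappa$ in (17) gives $\underline{\mathcal M}\ge1/(4\pi\kappa\|W^{-1}\|_2)$. By (2), this stays away from zero as $h\to0$. Observability alone thus does not give a vanishing platform.

### 4.3 The Optimal Transient

Let $\hat Av=\lambda v$ with $\lambda\ne0$ and $\|v\|=1$. Suppose that $S=\{i:C_iv\ne0\}$ is a nonempty proper set of nodes. For real $\lambda$, take $v$ real and put $V_0=v$, $n_\lambda=1$. Otherwise put $V_0=[\operatorname{Re}v,\operatorname{Im}v]$, $n_\lambda=2$.

Add $\beta V_0\zeta$ to $x(0)$, where $\zeta\sim\mathcal N(0,I_{n_\lambda})$ is independent. By Lemma 3, the MSE of a fixed linear protocol becomes $\mathcal M(k)+\beta^2\Delta(k)$. Thus $\Delta(k)$ is the part of the MSE due to the initial value of this mode.

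**Theorem 3 (Optimal Modal Transient).** For every $W\succeq0$, $\rho$, $N_r$ and $T$, every linear protocol satisfies
$$\Delta(k)\ge\frac{|\lambda|^{2k}}{n_\lambda+kT/\gamma_{Nn_\lambda}(S)},\qquad k\ge1.\tag{19}$$
For real $\lambda$ the constant is exact:
$$\inf_{\text{linear protocols}}\ \limsup_{k\to\infty}\ kT\lambda^{-2k}\Delta(k)=\gamma_N(S).\tag{20}$$

*Proof.* See Appendix F.

**Corollary 1 (No Prescribed Rate with Finite Resources).** Let $d\le|\lambda|$. No linear protocol satisfies (5), with the same platform, for two different values of $\beta^2$.

*Proof.* Subtracting the two MSE sequences would give $\limsup_k\Delta(k)^{1/(2k)}<d$, contrary to (19). ∎

Whenever the estimator of Yu et al. meets their mean-square stability condition, its platform is independent of the initial law. No linear redesign with this property removes the need for an ideal limit in their rate result.

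The proof of (19) does not use stability. For $|\lambda|>1$, it shows that the MSE of every linear protocol diverges when $\beta\ne0$.

**Remark 2 (Other Pilots).** Theorems 1 and 2 and the bound (19) hold for any nonsingular pilot matrix $X_p$, with $c_l=(d_l+1/\varrho)^{-1}$ and $\varrho=\rho\|X_p\|_2^2$. For the lower bounds, the channel estimate is an estimate with white error of variance $1/\varrho$ plus an independent Gaussian matrix, which can be included in the seed. For the upper bound, transmit only along the direction of smallest estimation error and take $R\ge MN$.

## 5. Examples and Comparison

This section treats *direct sensing*: $C_i=I$ on a nonempty proper node set $S$, and $C_i=0$ elsewhere.

### 5.1 Effect of Topology and SNR

On vectors $\varphi\in\mathbb R^M$ that vanish on $S$, define
$$Q_+(\varphi)=N_r\sum_lc_l\Big[\sum_{j\in\mathcal N_l}(\varphi_j-\varphi_l)^2+\rho(L\varphi)_l^2\Big],\qquad Q_0(\varphi)=\rho N_r\sum_l\frac{(L\varphi)_l^2}{d_l}.$$

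**Proposition 2 (Evaluation of the Constant).** Under direct sensing, $\Gamma(\Sigma)=\gamma(S)\,(\operatorname{tr}\Sigma^{1/2})^2$, and
$$\operatorname{tr}Q_+^{-1}\le\gamma(S)\le\min\big\{\operatorname{tr}Q_0^{-1},\ (d_{\max}+1)\operatorname{tr}Q_+^{-1}\big\}.\tag{21}$$
Moreover, $\gamma(S)/\operatorname{tr}Q_0^{-1}\to1$ as $\rho\to\infty$. On a path with a single source at one end and $\rho\ge1$,
$$\gamma(S)\asymp\frac{M^4}{N_r(M^2+\rho)}.\tag{22}$$

*Proof.* See Appendix G.

For two nodes, $Q_+=Q_0$ and $\gamma=1/(2\rho N_r)$. The factor two is the Elias–Butman sum of the forward and backward links.

On larger graphs, the high-SNR constant is governed by $\sum_l(L\varphi)_l^2/d_l$ rather than by the form $\varphi^\top L\varphi$ that defines effective resistance. On a path, raising the SNR from $1$ to $M^2$ changes the leading coefficient in (18) by only a bounded factor.

### 5.2 Comparison with the Existing Estimator

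**Proposition 3 (Platform of the Chebyshev Estimator).** Assume direct sensing, and suppose that every eigenvalue of $\hat A$ satisfies $|\lambda|\ge d$ and $\operatorname{Re}\lambda^2\ge0$. For every $T$ and $k\ge1$, the estimator of Yu et al. with their Chebyshev weights satisfies
$$\mathcal M(k)\ge\frac{N}{N+4d_{\max}^2\rho N_r}\,\mathbb E\|x(k)\|^2.\tag{23}$$

*Proof.* See Appendix H.

Under Assumption 1, both eigenvalue conditions hold for fixed $d<1$ and small $h$. The stationary state covariance then tends to $\int_0^\infty e^{\bar At}\Sigma e^{\bar A^\top t}dt\succ0$. Hence neither faster sampling nor more slots drives this estimator's platform to zero, whereas the optimum (18) vanishes.

## 6. Conclusion

For linear protocols with noisy aggregate CSI, the steady-state result of Yu et al. can be improved by an unbounded factor. Under Assumption 1, equation (18) gives the exact limit of this improvement for fast sampling. Their prescribed MSE rate, by contrast, cannot be obtained with finite SNR and array size, in the sense of Corollary 1.

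These results do not constrain nonlinear protocols. The upper bound is asymptotic, and we have not optimized its block length, memory or power. The exact optimum at a fixed sampling period remains open.

## Appendix A. Proofs of Lemma 1 and Proposition 1

*Lemma 1.* Put $\tilde H_{lj}^t=H_{lj}^t-c_l\hat H_l^t$. Entrywise, $\hat H_l^t$ has variance $1/c_l$ and is uncorrelated with $\tilde H_{lj}^t$. The covariance of $\tilde H_{lj}^t$ and $\tilde H_{lj'}^t$ is $\mathbf 1\{j=j'\}-c_l$.

By Gaussianity, the matrices $\tilde H^t$ and noises $\eta^t$ are independent of $\mathscr H$, the plant and all earlier slots, and they are independent across receivers. The claim follows with $\nu_l^t=\sum_j\tilde H_{lj}^tz_j^t+\rho^{-1/2}\eta_l^t$. ∎

*Proposition 1.* The form $Q_a$ depends on $a$ only through the Gram matrix of $[a_1\ \cdots\ a_M]$, whose rank is at most $Mq$. Together with padding by zero rows, this gives the claims about $p$.

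By (4) and Cauchy–Schwarz, the $l$th ratio in (7) is at most $\rho\sum_{j\in\mathcal N_l}\|\Sigma^{-1/2}(\phi_j-\phi_l)\|^2$. Thus $\mathcal Q_p$ is bounded and $\Gamma_p>0$.

Average the designs in which one node has a coordinate row vector and all others have zero. The resulting form vanishes only for constant $\phi$, so it is positive definite on $\mathcal K$ if $\bigcap_l\ker C_l=\{0\}$. Otherwise a nonzero constant $\phi\in\mathcal K$ annihilates every $Q_a$. The dependence on $\Sigma$ follows because $D_l(a\Sigma^{1/2})$ is linear and nondecreasing in $\Sigma$.

For (9), a singular $Q$ gives a trace of at least $1/\alpha$. Otherwise the eigenvalues $q_s$ of $Q^{-1}$ have sum $\bar q\ge\Gamma_p$ by continuity, and
$$\sum_s\frac{q_s}{\alpha q_s+n}\ge\frac{\bar q}{\alpha\bar q+n}\ge\frac1{\alpha+n/\Gamma_p}.\qquad∎$$

## Appendix B. Proof of Lemma 2

Let $\tilde\nu_{i,m}$ be the error in node $i$'s copy of $o_m$. Since $B^\dagger B=I$,
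$$\xi_{i,m}=-[B^\dagger\bar\nu_m]_i-[B^\dagger\tilde\nu_{i,m}]_i.\tag{24}$$
This is a fixed linear combination of repetition noises. It therefore has a finite second moment and conditional mean zero.

Now let $n_0\to\infty$ with the designs fixed. All estimates below are uniform over laws with $\mathbb E\theta\theta^\top\preceq I_R\otimes\Sigma$. By (10), relaying a scalar $o$ adds an error of second moment $O\big((\mathbb Eo^2+n_0^{-2})n_0^{-2/3}\big)$. Hence $\mathbb E\|\epsilon_{j,m}\|^2=O(n_0^{-2/3})$.

Replace $\vartheta_{j,m}$ by $\theta_m$ in (11). Then $D_l(z)$ is a positive semidefinite quadratic form in $\theta$. Its mean is at most its mean under covariance $I_R\otimes\Sigma$, which is
$$\sum_mD_l(a_{\cdot,u+m}^\alpha\Sigma^{1/2})=D_l(a^\alpha\Sigma^{1/2}).$$
Restoring the errors $\epsilon_{j,m}$ changes the mean by $o(1)$. For a retained pair $(\alpha,l)$, the Phase 2 noise therefore has covariance at most
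$$(1+o(1))\frac{R^2}{n_0}\cdot\frac{D_l(a^\alpha\Sigma^{1/2})}{\pi_\alpha c_lN_r}\,I.$$

Noises from different repetitions or receivers are uncorrelated. The averaging step multiplies them by $R^{-1}\chi^\top$, which is $R^{-1/2}$ times an orthogonal matrix. The joint covariance of $\bar\nu_1,\dots,\bar\nu_R$ is thus at most $(1+o(1))(R/n_0)\,I_R\otimes V$. Since $B^\dagger VB^{\dagger\top}=Q^{-1}$,
$$\mathbb E\Big\|\sum_mg_mB^\dagger\bar\nu_m\Big\|^2\le(1+o(1))\frac R{n_0}\|g\|^2\operatorname{tr}Q^{-1}.$$

Finally, $\mathbb E\|o_m\|^2=O(n_0^{-2/3})$, so $\mathbb E\|\tilde\nu_{i,m}\|^2=O(n_0^{-4/3})=o(1/n_0)$. The number of relayed scalars does not depend on $n_0$, so $n=n_0+O(n_0^{2/3})$. Substitution into (24) gives (13) for large $n_0$. ∎

## Appendix C. Proof of Lemma 3

Condition on $\mathscr H$. All coefficients are then fixed, and all conditional second moments are finite by induction on $t$. Write
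$$Y=Y^x+F_\zeta\zeta+\sum_{t,l}F_l^t\nu_l^t,$$
where $Y^x$ is affine in $x^0$. By Lemma 1, these summands are conditionally orthogonal. The conditional covariance of $\nu_l^t$ is $\sigma_{l,t}^2I$, where $\sigma_{l,t}^2=1/\rho+\mathbb E[D_l(z^t)\mid\mathscr H]$.

The same orthogonal expansion applies to the positive semidefinite form $D_l(z^t)$. Hence the increase $\delta_{l,t}$ in $\sigma_{l,t}^2$ caused by $G_k\zeta$ satisfies
$$\delta_{l,t}=D_l(Z^t)+\sum_{s<t}\sum_{l'}b_{l,t,l',s}\,\delta_{l',s},$$
with coefficients $b_{l,t,l',s}\ge0$ that depend on neither $x^0$ nor $(G_k)$. In particular, $\delta_{l,t}\ge D_l(Z^t)$. The conditional second moment of $Y$ increases by
$$X=\|F_\zeta\|^2+\sum_{t,l}\delta_{l,t}\|F_l^t\|^2.$$
Setting $\Delta_Y=\mathbb EX$ proves the first assertions.

For (16), define
$$B_l^t=c_l\hat H_l^t\sum_{j\in\mathcal N_l}Z_j^t(U_l-U_j).$$
Fix a vector $\psi$. Run the linear part of the protocol with the zero trajectory and the noises $\nu_l^t=B_l^t\psi$. We claim that each node $l$ sees exactly what it would see in the noiseless run with trajectory $G_kU_l\psi$.

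Its measurements are zero in both runs, because $C_lG_kU_l=0$. If the claim holds before slot $t$, every node $j$ sends $Z_j^tU_j\psi$. By (6), node $l$ then receives $\sqrt\rho$ times
$$c_l\hat H_l^t\sum_{j\in\mathcal N_l}Z_j^tU_j\psi+B_l^t\psi=c_l\hat H_l^t\sum_{j\in\mathcal N_l}Z_j^tU_l\psi.$$
This proves the claim by induction.

The estimates of node $i$ thus agree in the two runs. The coefficient of $\zeta$ in $\sum_kP_k^\top\hat x_i(k)$ is $F_\zeta+\sum_kP_k^\top G_k$, so
$$\sum_kP_k^\top G_kU_i=-F_\zeta U_i+\sum_{t,l}F_l^tB_l^t.$$
By (4), $B_l^t=0$ whenever $D_l(Z^t)=0$. Taking traces and applying Cauchy–Schwarz gives
$$\Big|\sum_k\operatorname{tr}(P_k^\top G_kU_i)\Big|\le X^{1/2}\Big(\|U_i\|^2+\sum_{t,l}\frac{\|B_l^t\|^2}{D_l(Z^t)}\Big)^{1/2}.$$

Take expectations and apply Cauchy–Schwarz again. The matrices $Z_j^t$ are $\mathscr H_t$-measurable and hence independent of $\hat H_l^t$. Moreover, $\mathbb E\|c_l\hat H_l^tA\|^2=c_lN_r\|A\|^2$ for every fixed matrix $A$. This yields (16). ∎

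## Appendix D. Proof of Theorem 1

*A separable component of the trajectory.* Let $\mathsf S$ be the $K\times K$ lower shift and $\nabla=I-\mathsf S$. The matrix $\nabla^\top\nabla$ has orthonormal eigenvectors $u_s$ and eigenvalues $4\sin^2(\omega_s/2)$, where $\omega_s=(2s-1)\pi/(2K+1)$. Let $m$ be the number of indices with $\omega_s\le\Omega$, and set
$$g_s=\frac1{(1+\delta)\max\{\omega_s,\kappa/\delta\}},\qquad\Theta=[g_1u_1\ \cdots\ g_mu_m].$$
Then $\|\nabla\Theta\|_2\le1/(1+\delta)$ and $\kappa\|\Theta\|_2\le\delta/(1+\delta)$.

The part of $(x(1),\dots,x(K))$ generated by process noise is Gaussian with covariance $(\Xi^\top\Xi)^{-1}$, where $\Xi=(I\otimes W^{-1/2})(I-\mathsf S\otimes\hat A)$. For $G=\Theta\otimes W^{1/2}$,
$$\Xi G=\nabla\Theta\otimes I+\mathsf S\Theta\otimes W^{-1/2}(I-\hat A)W^{1/2}.$$
Hence $\|\Xi G\|_2\le1$, that is, $GG^\top\preceq(\Xi^\top\Xi)^{-1}$. The trajectory therefore has the law of $x^0(k)+G_k\zeta$ with $\zeta$ an independent standard Gaussian vector. Here $G_0=0$, and $G_k$ is the $k$th block row of $G$.

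*Choice of tests.* Fix a node $i$, a vector $e\in\ker C_i$, and $\phi\in\mathcal K$. In Lemma 3, take
$$U_l=I_m\otimes W^{-1/2}\phi_l,\qquad P_k=e\,[u_1(k)\ \cdots\ u_m(k)],\qquad P_0=0.$$
The columns of $G_kU_l$ are multiples of $\phi_l$, so $C_lG_kU_l=0$. Also
$$\sum_k\operatorname{tr}(P_k^\top G_kU_i)=(e^\top\phi_i)\sum_sg_s,\qquad\|U_i\|^2\le m\|W^{-1}\|_2\|\phi\|^2.$$
Bessel's inequality gives $\Delta_Y\le\sum_{k=1}^K\mathbb E(e^\top e_i(k))^2$.

Split $Z_j^t$ into $N\times N$ blocks $Z_{j,s}^t$, and let $a_j^t=\operatorname{col}_s(Z_{j,s}^tW^{-1/2})$. The double sum in (16), including the factor $N_r$, equals $KT\,Q(\phi)$, where
$$Q=\frac1{KT}\sum_{t<KT}\mathbb EQ_{a^t}$$
and (7) is formed with $W$ in place of $\Sigma$. This $Q$ lies in the closure of $\mathcal Q_{mN}$ and does not depend on $i$, $e$ or $\phi$.

*Summation.* Put $\bar Q=m\|W^{-1}\|_2I+KTQ$. Let $\tilde e\in\mathcal K$ have $e$ in position $i$ and zeros elsewhere. Choosing $\phi=\bar Q^{-1}\tilde e$ in (16) gives
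$$\sum_{k=1}^K\mathbb E(e^\top e_i(k))^2\ge\Big(\sum_sg_s\Big)^2\,\tilde e^\top\bar Q^{-1}\tilde e.$$
Sum over orthonormal bases of all the $\ker C_i$ and apply (9):
$$\sum_{k=1}^K\mathcal M(k)\ge\frac{(\sum_sg_s)^2}{m\|W^{-1}\|_2+KT/\Gamma(W)}.$$
As $K\to\infty$, we have $m/K\to\Omega/\pi$ and $K^{-1}\sum_sg_s\to J/\pi$. This proves (17). ∎

## Appendix E. Proof of Theorem 2

Write $\Lambda=\ln(1/h)$.

*Lower bound.* By (2) and Proposition 1, $\Gamma(W)=(1+o(1))h\Gamma(\Sigma)$. Also $\kappa=O(h)$ and $\|W^{-1}\|_2=O(1/h)$. Take $\delta=\Omega=1/\Lambda$ in (17). Then
$$J\ge(1+\delta)^{-1}\ln(\Omega\delta/\kappa)\ge(1-o(1))\Lambda,$$
and the second term of the denominator is negligible. This gives the lower bound in (18).

For the upper bound, fix $\varepsilon$, $R$ and $n$. Since $R\ge M$, we have $\Gamma_{NR}=\Gamma$.

*Filter norms.* For $\mu\in[0,1]$ and $|\omega|\le\pi$,
$$|1-\mu e^{\mathrm i\omega}|\ge\max\{1-\mu,\ |\sin\omega|,\ |\omega|/\pi\}.$$
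Also $\mu_m-\mu_{m-1}\le1-\mu_{m-1}$. Put $\alpha_m=h^{m/R}$. These facts give
$$|f_m|^2\le\frac1{|1-\mu_me^{\mathrm i\omega}|}=O\Big(\frac1{h+|\omega|}\Big),\qquad|f_m|^2\le\frac{\pi^2\alpha_{m-1}}{\omega^2}.\tag{25}$$

On the band $I_m=\{\alpha_m\le|\omega|<\alpha_{m-1}\}$, we have $|f_m|^2\le1/\sin|\omega|\le1/|\omega|+1$. This band contributes at most $(\Lambda/R+1)/\pi$ to $\|f_m\|_{L^2}^2$. Frequencies below it contribute at most $1/\pi$, because $|f_m|^2\le1/\alpha_m$. Frequencies above it contribute at most $\pi$, by (25).

The bands are disjoint, so uniformly over vectors $\beta_1,\dots,\beta_R$,
$$\Big\|\sum_mf_m\beta_m\Big\|_{L^2}^2\le(1+o(1))\frac{\Lambda}{\pi R}\sum_m\|\beta_m\|^2.\tag{26}$$
In particular, $\sum_m\|f_m\|_{L^2}^2\le(1+o(1))\Lambda/\pi$.

*Covariance of the transmitted vectors.* The subsampled state obeys $x_{b+1}=\Phi x_b+w_b$, where $\Phi=I+nh\bar A+O(h^2)$ and $\operatorname{Cov}w_b=nh\Sigma+O(h^2)$.

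Since $\bar A$ is Hurwitz, $\Phi$ contracts some fixed norm by a factor $1-ch$ with $c>0$. On the unit circle this gives $\|(I-\Phi\mathsf z)^{-1}\|_2=O(1/h)$. Combining it with $I-\Phi\mathsf z=(1-\mathsf z)I+O(h)$ improves the bound to $O(1/(h+|\omega|))$. Hence
$$(1-\mu_R\mathsf z)(I-\Phi\mathsf z)^{-1}=I+E(\mathsf z),\qquad\|E(e^{\mathrm i\omega})\|_2=O\Big(\frac h{h+|\omega|}\Big),$$
where $E=(\Phi-\mu_RI)\mathsf z(I-\Phi\mathsf z)^{-1}$. By (25), $\|f_mE\|_{L^2}=O(1)$.

Parseval's identity, (26) and $\Sigma\succ0$ now bound the stationary covariance of $\operatorname{col}_m(s_m)$ by
$$(1+o(1))\frac{nh\Lambda}{\pi R}\,I_R\otimes\Sigma.$$
The contribution of $x(0)$ vanishes as $b\to\infty$. Thus, for small $h$, the condition $\mathbb E\theta\theta^\top\preceq I_R\otimes\Sigma$ holds in all sufficiently late blocks. The block scheme does not depend on $h$, so this also bounds the steady-state transmit power.

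*Estimation error.* Let $\bar\xi_{i,m}(b)$ be the average of the $T$ fusion errors in block $b$. By (15),
$$\tilde x_i-x=\varsigma\mu_R^{-1}\sum_mf_m(\mathsf z)\bar\xi_{i,m}.$$
Errors from different runs of block fusion have zero mean and are uncorrelated. Apply (13) to each late run, with $g$ the vector of filter coefficients at the corresponding lag. The finitely many early blocks have finite variances, and their coefficients tend to zero as $b\to\infty$. Therefore
$$\limsup_{b\to\infty}\sum_i\mathbb E\|\tilde x_{i,b}-x_b\|^2\le\frac{\varsigma^2}{\mu_R^2}\,(1+\varepsilon)\frac{R\Gamma}{nT}\sum_m\|f_m\|_{L^2}^2\le(1+o(1))(1+\varepsilon)^2\frac{\Gamma h\Lambda^2}{\pi^2T}.$$

Prediction over fewer than $2n$ samples multiplies this bound by $1+O(h)$. It also adds independent zero-mean process noise of variance $O(h)$, which is $o(h\Lambda^2)$. This proves the bound on $\overline{\mathcal M}$ and shows that the mean error is zero for $k\ge n$. Since $\underline{\mathcal M}\le\overline{\mathcal M}$ and $\varepsilon$ is arbitrary, (18) follows. ∎

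## Appendix F. Proof of Theorem 3

Take $G_k=\hat A^kV_0$. Then $\|G_k\|=|\lambda|^k$, and $C_lG_k=0$ for $l\notin S$. Fix a horizon $K$ and a vector $\varphi$ vanishing on $S$. Apply Lemma 3 with $U_l=\varphi_lI_{n_\lambda}$, $P_K=G_K/\|G_K\|$, and all other $P_k$ zero.

Since $P_K$ is a contraction, the contribution $\Delta_i(K)$ of node $i$ satisfies
$$\varphi_i^2|\lambda|^{2K}\le\Delta_i(K)\big(n_\lambda\|\varphi\|^2+KT\,Q(\varphi)\big).$$
Here $Q$ is the average of the scalar forms (7) for the designs $\operatorname{vec}Z_j^t$, which have $Nn_\lambda$ rows. As in Appendix D, optimize $\varphi$ for each $i\notin S$, sum over $i$, and use (9). This gives (19), and hence the lower bound in (20).

For the upper bound, let $\lambda$ be real and use block fusion with $q=R=1$ and $\Sigma=1$. Each source $l\in S$ takes $(C_lv)^\top y_l(0)/\|C_lv\|^2$ as its value of $\theta$. Repeat the block indefinitely, and let $\hat x_i(k)$ be $\lambda^kv$ times the average of the completed outputs.

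By Lemma 3, $\Delta(k)$ does not depend on $x^0$, so we may evaluate it with $x^0=0$. Every source then has $\theta=\zeta$, and Lemma 2 gives
$$\Delta(k)\le\frac{(1+\varepsilon)\gamma_N(S)\lambda^{2k}}{n\lfloor kT/n\rfloor},\qquad kT\ge n.$$
Let $k\to\infty$ and then $\varepsilon\to0$. ∎

## Appendix G. Proof of Proposition 2

*Reduction to the scalar constant.* Write $\Sigma=\sum_sg_s^2u_su_s^\top$ with $u_s$ orthonormal and $g_s>0$, and let $\bar g=\sum_sg_s$. Given a mixture of scalar designs $\alpha$ with form $Q'$, use the designs $a_j=\alpha_ju_s^\top$ with additional weights $g_s/\bar g$. The resulting form is $\bigoplus_sQ'/(\bar gg_s)$. Hence $\Gamma\le\bar g^2\gamma$.

Conversely, let $Q^{(s)}$ be the diagonal block, in direction $u_s$, of a positive definite $Q\in\mathcal Q_p$. Then $\sum_sg_s^2Q^{(s)}$ is the corresponding mixture of scalar forms for the designs $\operatorname{vec}(a_j\Sigma^{1/2})$. The block inverse inequality and convexity of $X\mapsto\operatorname{tr}X^{-1}$ give
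$$\operatorname{tr}Q^{-1}\ge\sum_s\operatorname{tr}(Q^{(s)})^{-1}\ge\bar g^2\operatorname{tr}\Big(\sum_sg_s^2Q^{(s)}\Big)^{-1}\ge\bar g^2\gamma.$$

*Bounds on $\gamma$.* The matrix of $D_l$ is $I-c_l\mathbf 1\mathbf 1^\top$, and its inverse is $I+\rho\mathbf 1\mathbf 1^\top$. Cauchy–Schwarz therefore gives $Q_a\preceq Q_+$ for every design. The constant design $a_j=1$ gives exactly $Q_0$.

The design with orthonormal vectors $a_j$ has $D_l\le d_{\max}$ and $l$th numerator $c_l\sum_j(\varphi_j-\varphi_l)^2$. Mix it with the constant design in proportions $d_{\max}:1$. Since $1/d_l\ge c_l$, the mixture dominates $Q_+/(d_{\max}+1)$. This proves (21).

The forms $Q_+/\rho$ converge to the fixed positive definite form $Q_0/\rho$ as $\rho\to\infty$. This proves the high-SNR limit.

*The path.* For $\rho\ge1$ we have $c_l\in[1/3,1]$, so $Q_+(\varphi)\asymp N_r\varphi^\top A\varphi$ with $A=L+\rho L^2$. With the source at node 1, the trace of the grounded inverse of $A$ is $\operatorname{tr}A^++M(A^+)_{11}$, where $A^+$ is the pseudoinverse.

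The nonzero eigenvalues of $L$ are $\ell_s=4\sin^2(\pi s/(2M))\asymp s^2/M^2$. The entries of its unit eigenvectors have squares at most $2/M$. Hence
$$\gamma\asymp\frac1{N_r}\sum_{s=1}^{M-1}\frac1{\ell_s+\rho\ell_s^2}\asymp\frac1{N_r(M^{-2}+\rho M^{-4})},$$
which is (22). ∎

## Appendix H. Proof of Proposition 3

Choose adjacent nodes $j\in S$ and $i\notin S$. Under the hypotheses, the estimator of Yu et al. (2026, Sections 3 and 4.4) has the following two properties.

- Node $j$ transmits $\hat x_j(k)$ in every slot of cycle $k-1$.
- The data received by node $i$ in the last slot of that cycle enter $\hat x_i(k)$ only through the term $\bar\omega\bar\gamma N_r^{-1}(I-M_{0,i})\hat H_i^\top r_i/\sqrt\rho$.

Here $\bar\omega\ge1$ is their Chebyshev weight. Their step size $\bar\gamma$ is at least the reciprocal of the largest grounded-Laplacian eigenvalue, so $\bar\gamma\ge1/(2d_{\max})$. The eigenvalues of $I-M_{0,i}$ are $1+d_-^2/\lambda^2$, where $d_-\in(0,d)$ is their design parameter. These have modulus at least one, so Schur's inequality gives $\|I-M_{0,i}\|^2\ge N$.

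By Lemma 1, the term containing the last-slot noise $\nu_i$ is orthogonal to the rest of $e_i(k)$. Together with (4), this gives
$$\mathbb E\|e_i(k)\|^2\ge\frac{\bar\gamma^2N}{c_iN_r}\,\mathbb ED_i(z)\ge\alpha\,\mathbb E\|\hat x_j(k)\|^2,\qquad\alpha=\frac N{4d_{\max}^2\rho N_r}.$$
Finally, $x(k)=\hat x_j(k)-e_j(k)$ implies
$$\|e_j(k)\|^2+\alpha\|\hat x_j(k)\|^2\ge\frac\alpha{1+\alpha}\|x(k)\|^2.$$
Taking expectations proves (23). ∎
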